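# The Probability that the SVM Solution Is Not Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine with linear slack penalties can have a whole interval of optimal thresholds, and this happens on open sets of data. We bound its probability in two settings. First, take any training set, of any size, in which $d\ge4$ features carry independent Gaussian noise of variance $\sigma^2$, and let all penalties be at least $C$. If $\rho=1/(C\sigma^2(d-1))\le1$, the probability of non-uniqueness is at most $40d^2(\rho e^{1-\rho})^{(d-1)/2}$. As $d\to\infty$, both the critical value $\rho=1$ and the exponent are exact for the worst training set. We give the corresponding result for regression. Second, take $l$ independent examples from two classes that overlap on some ball, and a smooth nondegenerate kernel. Non-uniqueness then disappears for polynomially bounded $C\ge l^{-1/2+\varepsilon}$, and for the Gaussian kernel it does so faster than any power of $l$. An example shows that the exponent $-1/2$ cannot be lowered.

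## 1 Introduction

Training a support vector machine (SVM) [2] is a convex problem, but with the usual linear penalty on the slack variables it is not a strictly convex one. Burges and Crisp [1, 3] identified the training sets for which the solution fails to be unique. We need the following part of their result. Call a training problem *saturated* if its dual has a solution in which every multiplier is either zero or at its upper bound.

**Theorem 1** ([1]): For pattern recognition and for regression estimation, the weight vector $w$ is unique. If the threshold $b$ is not unique, then the problem is saturated.

The second statement holds because a multiplier strictly between its bounds turns one constraint into an equation for $b$. Saturation matters in its own right: the standard formula for $b$ may then be unavailable [1], and path-following algorithms must treat it as a special case [5].

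Burges and Crisp concluded that non-uniqueness should be exceptional. Their criterion refers to the solution itself, however, and does not say how often it is met. Nor can one appeal to general position, as one can for the lasso, whose solution is almost surely unique for continuously distributed predictors [4]. With equal penalties, SVM non-uniqueness arises from an equality between two *counts* of support vectors, which can survive every small displacement of the data.

This paper gives conditions under which non-uniqueness is rare, and shows that their ranges of $C$ cannot be essentially enlarged. Sections 2 and 3 treat arbitrary data with Gaussian noise in $d$ directions of feature space, which is the smoothed model of [6]. The bound does not depend on the number of examples or their positions. To exponential order in $d$, no training set is worse than a noisy version of the two-point example in [1]. Section 4 treats smooth nonlinear kernels and independent samples from overlapping classes, where the critical penalty is of order $l^{-1/2}$. All upper bounds are proved for saturation, and all lower bounds for non-uniqueness.

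We know of no earlier bounds of this kind. The nearest probabilistic results concern the asymptotic fraction of support vectors [7], the event that every point supports the hard-margin machine [8, 9], and the distribution of the optimal basis in quantile regression [10, 11]. Several of our tools are borrowed. Summing over candidate solutions and conditioning on a normal direction is familiar from [6, 10] and from the Kac–Rice formula [12]. The auxiliary problem of Section 2, with one Gaussian vector in place of a matrix, resembles Gordon's [13], although we use no comparison inequality. The volume estimate of Section 4 is of Alexandrov–Bakelman–Pucci type [14].

## 2 The Case of Pattern Recognition

Let $x_1,\dots,x_l$ lie in a Hilbert space $\mathcal F$, with labels $y_i\in\{\pm1\}$ of which both signs occur. The primal problem is to minimize

$$\tfrac12\|w\|^2+\sum_i C_i\,\bigl(1-y_i(w\cdot x_i+b)\bigr)_+ \tag{1}$$

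over $w$ and $b$. The dual problem is to maximize

$$\sum_i\alpha_i-\tfrac12\Bigl\|\sum_i\alpha_iy_ix_i\Bigr\|^2\quad\text{subject to}\quad 0\le\alpha_i\le C_i,\quad\sum_i\alpha_iy_i=0, \tag{2}$$

and at the solution $w=\sum_i\alpha_iy_ix_i$. We assume that

$$x_i=\mu_i+\sigma g_i, \tag{3}$$

where the centres $\mu_i\in\mathcal F$ and the labels are arbitrary, and the $g_i$ are independent standard Gaussian vectors in a fixed $d$-dimensional subspace of $\mathcal F$.¹ Write

$$\Gamma_d(\rho)=40\,d^2\,(\rho e^{1-\rho})^{(d-1)/2}.$$

Note that $\rho e^{1-\rho}<1$ for $\rho<1$.

**Theorem 2:** Assume (3) with $d\ge4$, and let $\rho=1/(C\sigma^2(d-1))\le1$.

(a) For any fixed penalties $C_i\ge C$, the problem is saturated with probability at most $\Gamma_d(\rho)$.

(b) The probability that it is saturated for *some* common penalty $C'\ge C$ is at most $(l/2)\,\Gamma_d(\rho)$.

The theorem rests on a lemma that will also serve for regression.

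**Lemma:** Let $d\ge4$, $k=d-1$, $0<\rho\le1$ and $R^2=\rho k$. Let $\mathcal A\subset\Re^l$ be compact and convex with $0\in\mathcal A$, and let $L$ be continuous and concave on $\mathcal A$ with $L(0)=0$. Let $\mathcal V\subset\mathcal A\setminus\{0\}$ be a finite set on which $L(a)\le R^2\|a\|^2$. Let $Z=M+G$, where $M$ is a fixed $d\times l$ matrix and $G$ has independent standard normal entries. Then the probability that

$$L(a)-\tfrac12\|Za\|^2 \tag{4}$$

attains its maximum over $\mathcal A$ at a point of $\mathcal V$ is at most $\Gamma_d(\rho)$.

**Proof:** *Step 1: reduction to one noisy direction.* Fix $a\in\mathcal V$. Almost surely $Za=u\theta$ with $u>0$ and $\|\theta\|=1$. Put $t=Z^T\theta$, so that $u=t\cdot a$. The point $a$ maximizes (4) if and only if

$$L(a')-L(a)\le u\;t\cdot(a'-a)\qquad\text{for all }a'\in\mathcal A. \tag{5}$$

This is also the condition for $a$ to maximize $L(a')-\frac12(t\cdot a')_+^2$. Let $I_a(t)$ be the indicator that $t\cdot a>0$ and that (5) holds with $u=t\cdot a$.

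Put $m=Ma/\|a\|$, and let $m^\perp$ be its component orthogonal to $\theta$. For fixed $\theta$, the vector $Z^T\theta$ is independent of the projection of $Z$ orthogonal to $\theta$. Conditioning on $Za=u\theta$ therefore affects $t$ only through $t\cdot a=u$. Moreover, the density of $Za$ at $u\theta$ is the density of $t\cdot a$ at $u$, multiplied by $(2\pi\|a\|^2)^{-k/2}e^{-\|m^\perp\|^2/2}$. Integrating in polar coordinates gives

$$\Pr(a\text{ maximizes (4)})=c_k\,\mathrm E\Bigl[I_a(t)\,r^k\,e^{-\|m^\perp\|^2/2}\Bigr],\qquad r=\frac{t\cdot a}{\|a\|}. \tag{6}$$

On the right, and for the rest of the proof, $\theta$ is uniform on the unit sphere, $g$ is an independent standard Gaussian vector in $\Re^l$, and $t=M^T\theta+g$. The constant $c_k$ is $(2\pi)^{-k/2}$ times the area of the sphere. If $\gamma$ is standard normal, then

$$c_k=2/\mathrm E|\gamma|^k\le2(e/k)^{k/2}. \tag{7}$$

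If $I_a(t)=I_{a'}(t)=1$, strict convexity of the square forces $t\cdot a=t\cdot a'$. For $a\ne a'$ this has probability zero. So almost surely at most one $a\in\mathcal V$ has $I_a(t)=1$, and we call it *selected*. Let $Y=r^ke^{-\|m^\perp\|^2/2}$ for the selected point, and $Y=0$ if there is none. Summing (6), the probability we seek is at most $c_k\mathrm EY$. Taking $a'=0$ in (5) shows that the selected point satisfies

$$0<r^2\le L(a)/\|a\|^2\le R^2. \tag{8}$$

*Step 2: comparing directions.* Fix $g$, and for $x\in\Re^d$ define

$$W(x)=\max_{a'\in\mathcal A}\Bigl\{L(a')-\tfrac12(x\cdot Ma'+g\cdot a')_+^2\Bigr\}.$$

Each nonempty sublevel set of $W$ is an intersection of closed half-spaces, and so is closed and convex. Let $x_\theta$ be the point of least norm in $\{x:W(x)\le W(\theta)\}$, and put $c(\theta)=\|x_\theta\|\le1$.

Given $c_0>0$, consider all $\theta$ with $c(\theta)\ge c_0$. Their sublevel sets are nested, so their union is convex. It is at distance at least $c_0$ from the origin, and hence lies in a half-space at that distance. It also contains every such $\theta$. Writing $\theta_1$ for the first coordinate of $\theta$, we conclude that for every $g$ and every nondecreasing $F\ge0$,

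$$\mathrm E_\theta F(c(\theta))\le\mathrm E_\theta F(|\theta_1|). \tag{9}$$

Now let $a$ be selected, let $x$ be either $\theta$ or $x_\theta$, and let $a'\in\mathcal A$ have $L(a')\ge L(a)$. With $\lambda=L(a)/L(a')\in(0,1]$, concavity gives $L(\lambda a')\ge L(a)$. Hence

$$L(a)-\tfrac12\lambda^2(x\cdot Ma'+g\cdot a')_+^2\le W(x)\le W(\theta)=L(a)-\tfrac12u^2,$$

and so

$$u\le\lambda\,(x\cdot Ma'+g\cdot a'). \tag{10}$$

The choice $a'=a$, $x=x_\theta$ gives $\theta\cdot m\le x_\theta\cdot m\le c(\theta)\|m\|$. Therefore

$$\|m^\perp\|^2\ge(1-c(\theta)^2)\|m\|^2\qquad\text{whenever }\theta\cdot m>0. \tag{11}$$

*Step 3: competitors that do not depend on $g$.* Put $R_i=Re^{-i/k}$ for $i\ge0$, and

$$\mathcal V_i=\{a\in\mathcal V:R_{i+1}^2<L(a)/\|a\|^2\le R_i^2\}.$$

By (8), the selected point belongs to one of these sets. Fix $i$, write $T=R_{i+1}$, and let $H(y)=\min(T,y_+)^k$. If $a,a'\in\mathcal V_i$ in (10), then

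$$\lambda\|a'\|/\|a\|\le\sqrt\lambda\,\|a'\|/\|a\|\le e^{1/k}.$$

Also $r\le R_i=e^{1/k}T$. Consequently

$$r^k\le e\,H\!\left(\frac{x\cdot Ma'}{\|a'\|}+\frac{g\cdot a'}{\|a'\|}\right). \tag{12}$$

Because $T^2\le k$, we have $H(y)\le T^ke^{s(y-T)}$ for all $y$ and all $0\le s\le T$. Thus, for standard normal $\gamma$,

$$\mathrm EH(y+\gamma)\le T^k\exp\bigl(s(y-T)+s^2/2\bigr),\qquad 0\le s\le T. \tag{13}$$

We bound the contribution of $\mathcal V_i$ to $\mathrm EY$ in two parts.

Suppose first that $\theta\cdot m\le0$. Let $a'$ maximize $L$ among the points of $\mathcal V_i$ with $\theta\cdot Ma'\le0$. This choice depends only on $\theta$, so $g\cdot a'/\|a'\|$ is standard normal. Use (12) with $x=\theta$, and (13) with $y=0$ and $s=T$. This part contributes at most $e\,T^ke^{-T^2/2}$.

Suppose next that $\theta\cdot m>0$. Put $p_j=j/\sqrt k$, and divide $\mathcal V_i$ into classes according to the integer $j\ge0$ for which $p_j\le\|Ma\|/\|a\|<p_{j+1}$. In each nonempty class fix a maximizer $a_j$ of $L$, and put $\gamma_j=g\cdot a_j/\|a_j\|$. By (11), and (12) with $x=x_\theta$,

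$$Y\le e\sum_jH(c\,p_{j+1}+\gamma_j)\,e^{-(1-c^2)p_j^2/2},\qquad c=c(\theta).$$

The right side is nondecreasing in $c$, and the $\gamma_j$ do not depend on $\theta$. By (9) we may therefore replace $c$ by $|\theta_1|$, which is independent of $g$.

Write $v=1-c^2$ and apply (13) with $s=Tv$. The $j$th summand has expectation over $g$ at most

$$T^k\exp\Bigl(\frac{Tvc}{\sqrt k}-\frac v2(p_j-Tc)^2-\frac{T^2v}2\Bigr).$$

Here $\exp(Tvc/\sqrt k)\le e^{vc}\le3/2$, and

$$\sum_je^{-v(p_j-Tc)^2/2}\le1+\sqrt{2\pi k/v}\le(1+\sqrt{2\pi k})\,v^{-1/2}.$$

The density of $|\theta_1|$ is at most $\sqrt{2k/\pi}\,v^{(k-2)/2}$. Since $k\ge3$ and $T^2\le k$, we have $v^{(k-3)/2}e^{T^2c^2/2}\le e^{3c^2/2}$. This part therefore contributes at most

$$e\,T^ke^{-T^2/2}\cdot\frac32\Bigl(2k+\sqrt{2k/\pi}\Bigr)\int_0^1e^{3c^2/2}\,dc\ \le\ 7ek\,T^ke^{-T^2/2},$$

because the bracket is at most $2.5k$ and the integral is less than $1.84$.

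*Step 4: summation.* The two parts together are at most $20d\,R_{i+1}^ke^{-R_{i+1}^2/2}$. Furthermore

$$\frac{R_i^ke^{-R_i^2/2}}{R^ke^{-R^2/2}}=\exp\Bigl(-i+\tfrac12R^2(1-e^{-2i/k})\Bigr)\le e^{-i+\min(i,k/2)},$$

and the sum of the right side over $i\ge1$ is at most $k/2+1\le d$. Thus $\mathrm EY\le20d^2R^ke^{-R^2/2}$. Multiplying by (7) gives $\Gamma_d(\rho)$. $\square$

**Proof of Theorem 2:** Write $x_i=x_i^0+x_i^1$, with $x_i^1$ in the noisy subspace and $x_i^0$ orthogonal to it. The $x_i^0$ are not random. Let $Z$ have columns $x_i^1/\sigma$, put $a_i=\sigma y_i\alpha_i$, and set

$$L(a)=\sum_i\alpha_i-\tfrac12\Bigl\|\sum_i\alpha_iy_ix_i^0\Bigr\|^2.$$

Then (2) takes the form (4). Let $\mathcal V$ consist of the nonzero feasible points with every $\alpha_i\in\{0,C_i\}$. On $\mathcal V$,

$$L(a)\le\sum_i\alpha_i\le\frac1C\sum_i\alpha_i^2=\frac{\|a\|^2}{C\sigma^2}.$$

Since both labels occur, $\alpha=0$ is never optimal, and the Lemma gives (a).

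For (b), suppose that $C'\mathbf 1_S$ solves (2) with common penalty $C'\ge C$. Put $\alpha=C\beta$. The dual objective for penalty $C$, divided by $C^2$, is

$$\Bigl[\frac1{C'}\sum_i\beta_i-\tfrac12\Bigl\|\sum_i\beta_iy_ix_i\Bigr\|^2\Bigr]+\Bigl(\frac1C-\frac1{C'}\Bigr)\sum_i\beta_i.$$

Among feasible $\beta$ with $\sum_i\beta_i\le|S|$, both terms are largest at $\mathbf 1_S$. Hence $C\mathbf 1_S$ solves (2) with penalty $C$ and the extra constraint²

$$\sum_i\alpha_i\le Cs,\qquad s=|S|. \tag{14}$$

The Lemma applies to this problem for each fixed $s$. As $s$ is positive and even, it has at most $l/2$ values. $\square$

*Corollary:* Let $\mathcal F=\Re^d$ and $C_i=C$, and keep $\rho=1/(C\sigma^2(d-1))$ fixed. Let $l=l(d)\ge2$ be arbitrary, and let $P_d$ be the supremum, over centres and labels, of the probability that the solution is not unique. As $d\to\infty$,

$$\frac1d\ln P_d\to-\frac{\rho-1-\ln\rho}2\quad\text{if }\rho\le1,\qquad\qquad P_d\to1\quad\text{if }\rho>1.$$

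**Proof:** Theorem 2 gives the upper bound. For the lower bound, start as in [1] with two points labelled $y_1=1$, $y_2=-1$. If $C\|x_1-x_2\|^2<2$, then $w=C(x_1-x_2)$, and $b$ ranges over an interval of length $2-C\|x_1-x_2\|^2$.

Fix a unit vector $\omega$ and a number $\kappa\ge0$. Choose centres so that $x_1-x_2=\sqrt2\,\sigma(g+\kappa\omega)$, with $g$ standard Gaussian in $\Re^d$. Give the other $l-2$ points the centres $y_iD\omega$ and let $D\to\infty$. If $w\cdot\omega>0$, these points eventually lie outside the margin for every $b$ in the interval. Hence

$$P_d\ge\Pr\bigl(\|g+\kappa\omega\|^2<\rho(d-1),\ \ g\cdot\omega+\kappa>0\bigr).$$

For $\kappa=0$ this is $\frac12\Pr(\chi^2_d<\rho(d-1))$, which for $\rho\le1$ has the stated exponent by Cramér's theorem. For $\rho>1$ and $\kappa=d^{1/4}$ it tends to one. $\square$

Thus, in high dimension, noise makes the solution unique with high probability for every training set once its mean squared length $\sigma^2d$ exceeds $1/C$ by a fixed factor. If it falls short by a fixed factor, it does not.

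## 3 The Case of Regression Estimation

Now let the targets $y_i$ be real, let $\epsilon_i\ge0$, and write $f_i=w\cdot x_i+b$. The problem is to minimize

$$\tfrac12\|w\|^2+\sum_i\bigl[C_i(y_i-f_i-\epsilon_i)_++C_i^*(f_i-y_i-\epsilon_i)_+\bigr]. \tag{15}$$

The role of the unit margin is played by

$$\Delta=\min_b\max_i\,(|y_i-b|-\epsilon_i).$$

If $\Delta\le0$, a constant function has zero cost whatever the $x_i$, so we exclude this case.

**Theorem 3:** Assume (3) with $d\ge4$, and let the targets be fixed with $\Delta>0$. Let $C_i,C_i^*\ge C$, and suppose that $\rho=\Delta/(C\sigma^2(d-1))\le1$. Then (15) is saturated with probability at most $\Gamma_d(\rho)$.

**Proof:** The dual problem is to maximize

$$\sum_i(\beta_iy_i-\epsilon_i|\beta_i|)-\tfrac12\Bigl\|\sum_i\beta_ix_i\Bigr\|^2$$

subject to $-C_i^*\le\beta_i\le C_i$ and $\sum_i\beta_i=0$. Its value is positive because $\Delta>0$, so $\beta=0$ is not optimal.

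Put $a=\sigma\beta$, and absorb the noiseless part of the quadratic term into $L$ as before. Let $\mathcal V$ consist of the nonzero feasible points with every $\beta_i\in\{-C_i^*,0,C_i\}$. Since $\sum_i\beta_i=0$, we may subtract from every $y_i$ the constant that attains $\Delta$. On $\mathcal V$ this gives

$$L(a)\le\Delta\sum_i|\beta_i|\le\frac{\Delta\|a\|^2}{C\sigma^2},$$

and the Lemma applies. $\square$

Two points again show that the critical value and the exponent are exact. Give them the same centre, penalties $C$, tube half-width $\epsilon$, and targets $\pm(\Delta+\epsilon)$. The threshold is not unique when $C\|x_1-x_2\|^2<2\Delta$, which has probability $\Pr(\chi^2_d<\rho(d-1))$.

## 4 Nonlinear Kernels when the Sample is Large

We return to pattern recognition with a common penalty.³ Let $x_i=\Phi(z_i)$, where $(z_i,y_i)\in\Re^n\times\{\pm1\}$ are independent draws from a fixed distribution. The randomness in feature space is no longer Gaussian. Instead we make two assumptions on a single open ball $B$, with centre $z_0$, and none elsewhere.

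* **Overlap.** For some $p>0$, each label $y'$ and every Borel set $B'\subset B$, we have $\Pr(z\in B',\,y=y')\ge p\operatorname{vol}(B')$.
* **Nondegeneracy of order $q\ge1$.** The map $\Phi$ is infinitely differentiable on $B$, and for some unit vector $\omega$ the derivatives $\partial_\omega\Phi(z_0),\dots,\partial_\omega^q\Phi(z_0)$ are linearly independent.

The Gaussian kernel is nondegenerate of every order. Indeed, its Fourier representation gives $\|\sum_j\lambda_j\partial_\omega^j\Phi(z_0)\|^2=\mathrm E|\sum_j\lambda_j(\mathrm i\gamma)^j|^2$ for a nondegenerate normal variable $\gamma$, and this is positive unless every $\lambda_j$ vanishes.

**Theorem 4:** Assume overlap and nondegeneracy of order $q$, and fix $\eta,A>0$. There is a constant $D$ such that, for all $l$ and $0<C\le l^A$, the problem with penalty $C$ is saturated with probability at most

$$D\left(\frac{l^\eta}{C\sqrt l}\right)^q. \tag{16}$$

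The probability that it is saturated for some penalty in $[C,l^A]$ is at most $l$ times (16).

**Proof:** We may assume that $l$ is large. Constants are independent of $l$ and $C$, and $c$ denotes a positive constant that may change. Call an event *negligible* if its probability is $O(e^{-l^c})$. Since $C\le l^A$, such probabilities can be absorbed into (16). Choose $\delta>0$ with

$$\delta\,[(q+2)(n/2+1)+2q-1]\le\min(\eta,1/4). \tag{17}$$

Put $h=l^{-\delta}$, and let $B_h$ be the closed ball of radius $h$ about $z_0$.

*Step 1: the decision function varies slowly on $B_h$.* We claim that outside a negligible event, every solution $f=w\cdot\Phi+b$, for every penalty up to $l^A$, satisfies

$$\|\nabla f\|\le\frac1{2h},\qquad\|\nabla^2f\|\le\frac1{2h}\qquad\text{on }B_h. \tag{18}$$

Comparison with $w=0$, $b=0$ gives $\|w\|^2\le2l^{A+1}$ and $\sum_i(1-y_if(z_i))_+\le l$. Put $r=h^{1/(n+3)}$, and fix $m\ge2$ so large that $l^{(A+1)/2}r^{m+1}\le1$. On the unit ball, the function $\zeta\mapsto f(z_0+r\zeta)$ then differs from its Taylor polynomial $P$ of degree $m$ by $O(1)$, together with its first two derivatives.

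All norms on polynomials of degree at most $m$ are equivalent, so $\|\nabla P\|_\infty=O(\|P\|_\infty)$. Hence there is a fixed finite family of balls inside the unit ball such that, on at least one of them, either $P\ge\|P\|_\infty/2$ throughout or $P\le-\|P\|_\infty/2$ throughout. By overlap and the Chernoff bound, outside a negligible event the image of each of these balls contains at least $clr^n$ examples of each label.

The examples of the wrong sign now give $l\ge clr^n(\|P\|_\infty/2-O(1))$. So $\|P\|_\infty=O(r^{-n})$, and the first two derivatives of $f$ are $O(r^{-n-2})=o(1/h)$ on the ball of radius $r\ge h$. This proves (18).

By (18), $|f-f(z_0)|\le1/2$ on $B_h$. Thus either all positive examples in $B_h$ or all negative examples in $B_h$ have nonzero slack, and their multipliers are at the upper bound. The two cases are symmetric, and we treat the first.

Let $\mathcal A$ be the feasible set of (2) for penalty $C$, with or without the constraint (14) for one fixed $s$. It suffices to bound by (16), uniformly in $s$, the probability of the following event:

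> $(*)$ The dual objective has a maximizer on $\mathcal A$ with every $\alpha_i\in\{0,C\}$, with $\alpha_i=C$ for all positive examples in $B_h$, and such that $w\cdot\Phi$ satisfies (18), where $w=\sum_i\alpha_iy_i\Phi(z_i)$.

The case without (14) gives the first assertion. The second follows by summing over $s$, as in Theorem 2(b), because passing from $C'$ to $C$ multiplies $w$ by $C/C'\le1$ and preserves (18).

*Step 2: groups of examples that can be translated.* For $j=1,\dots,q$ put $o_j=z_0+(jh/2q)\,\omega$, and let $\tau=h^{q+2}$. Let $\nu_j$ be the normal distribution $N(o_j,\tau^2I)$, conditioned on the closed ball $B^j\subset B_h$ of radius $h^{q+1}$ about $o_j$. Its density is $O(\tau^{-n})$. By overlap, the law of an example is a mixture in which, for each $j$, a positive example with input drawn from $\nu_j$ has weight $c\tau^n$.

Outside a negligible event, each of these components occurs at least $N=\lfloor c\tau^nl/2\rfloor$ times, since (17) gives $\tau^nl\ge\sqrt l$. Call the first $N$ examples from component $j$ *group $j$*. Condition on the component assignments and on all examples outside the groups. This fixes all labels, and hence $\mathcal A$.

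The radius of $B^j$ is $l^\delta$ standard deviations. So the joint density of the group inputs is at most twice the corresponding untruncated normal density. Under the latter, write

$$z_i=\zeta_i+t_j\omega\qquad(i\text{ in group }j),$$

where $t_j$ is the group mean of $(z_i-o_j)\cdot\omega$. The $t_j$ are independent $N(0,\tau^2/N)$ variables, independent of the $\zeta_i$. Condition also on the $\zeta_i$. Then $t\in\Re^q$ has density at most $(\sqrt N/\tau)^q$.

Let $E\subset[-1,1]^q$ be the closed set of $t$ for which each group lies in its ball $B^j$ and $(*)$ holds. It remains to bound the volume of $E$.

*Step 3: an injective map with a large Jacobian.* Define

$$U_j(t_j)=C\sum_{i\in\text{group }j}\Phi(\zeta_i+t_j\omega),\qquad U(t)=\sum_jU_j(t_j).$$

For each $t\in E$, choose the first $\alpha$ in a fixed ordering of $\{0,C\}^l$ that satisfies $(*)$. Its weight vector is $w_t=U(t)+V_\alpha$, where $V_\alpha$ is the contribution of the examples outside the groups.

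Let $t,t'\in E$ have multipliers $\alpha,\alpha'$. These agree on the groups, so first-order optimality at $t$ gives

$$\sum_i(\alpha_i'-\alpha_i)\le w_t\cdot(V_{\alpha'}-V_\alpha).$$

Adding the same inequality at $t'$ yields $(w_t-w_{t'})\cdot(V_\alpha-V_{\alpha'})\le0$, and therefore

$$(w_t-w_{t'})\cdot(U(t)-U(t'))\ge0. \tag{19}$$

Put $\Lambda=CN/h$, and define $\Psi:E\to\Re^q$ by

$$\Psi_j(t)=w_t\cdot U_j'(t_j)+\Lambda t_j.$$

By (18) and Taylor's theorem along segments in $B_h$,

$$w_t\cdot(U(t')-U(t))\ge\sum_jw_t\cdot U_j'(t_j)\,(t_j'-t_j)-\tfrac14\Lambda\|t'-t\|^2.$$

Adding the inequality with $t$ and $t'$ exchanged, and using (19), we obtain

$$(\Psi(t')-\Psi(t))\cdot(t'-t)\ge\tfrac12\Lambda\|t'-t\|^2.$$

Thus $\Psi$ is injective. By (18) its image lies in $[-2\Lambda,2\Lambda]^q$.

On each of the finitely many pieces of $E$ where $\alpha$ is constant, $\Psi$ agrees with a smooth map whose Jacobian matrix is

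$$\bigl[U_i'\cdot U_j'\bigr]_{i,j}+\operatorname{diag}(w_t\cdot U_j''+\Lambda).$$

The diagonal term is positive definite by (18). For the first term, Taylor's theorem gives

$$\frac{U_j'}{CN}=\sum_{i=0}^{q-1}\frac{(jh/2q)^i}{i!}\,\partial_\omega^{i+1}\Phi(z_0)+O(h^q).$$

The derivatives on the right are independent, and the Vandermonde matrix $[j^i]$ is invertible. So the least singular value of $(U_1',\dots,U_q')$ is at least $cCNh^{q-1}$, and the Jacobian determinant is at least $(cCNh^{q-1})^{2q}$.

The images of the pieces are disjoint. The change of variables formula now gives

$$\operatorname{vol}(E)\le\frac{(4\Lambda)^q}{(cCNh^{q-1})^{2q}}=O\bigl((CNh^{2q-1})^{-q}\bigr).$$

Multiplying by the bound on the density of $t$, we get probability $O((C\sqrt N\,\tau h^{2q-1})^{-q})$. By (17), $\sqrt N\,\tau h^{2q-1}\ge cl^{1/2-\eta}$, and (16) follows. $\square$

Since $q$ may be taken arbitrarily large for the Gaussian kernel, the Borel–Cantelli lemma gives the following.

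*Corollary:* Take the Gaussian kernel, assume overlap, and fix $\varepsilon,A>0$. The probability of non-uniqueness for some $C\in[l^{-1/2+\varepsilon},l^A]$ decays faster than every power of $l$. Almost surely, for all large $l$, the solution is unique throughout this range.

The next result shows that the range cannot be extended down to $l^{-1/2}$.

**Theorem 5:** Let $z$ be uniform on $[0,a]$, and let $y$ be an independent fair sign. Suppose that $\Phi$ is continuously differentiable, with $\Phi'(z)\cdot\Phi'(z')>0$ for all $z,z'\in[0,a]$. If the penalties $C_l>0$ satisfy $\kappa=\sup_lC_l\sqrt l<\infty$, then the probability of non-uniqueness has a positive lower limit as $l\to\infty$.

The kernel $e^{-(z-z')^2/2}$ with $a=1/2$ satisfies these hypotheses, as well as those of Theorem 4 for every $q$.

**Proof:** Put $Q=\sum_iy_i$ and $V=\sum_iy_i(\Phi(z_i)-\Phi(a))$. By the central limit theorem in Hilbert space, $(Q,V)/\sqrt l$ converges in law to a centred Gaussian vector. The support of the limit is the closure of its Cameron–Martin space [16], and so contains

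$$\mathrm E\bigl[\phi(z)\,(1,\ \Phi(z)-\Phi(a))\bigr]$$

for every bounded measurable $\phi$.

Take $\phi=-1+(2a/\varepsilon)\mathbf 1_{[a-\varepsilon,a]}$. The first coordinate is $1$. As $\varepsilon\to0$, the second tends to $\Phi(a)-\mathrm E\Phi(z)$, whose inner product with $\Phi'(z')$ is positive, uniformly in $z'$. Scaling down, we see that the support meets the open set

$$O=\Bigl\{(s,v):\ 0<s<1,\quad\min_zv\cdot\Phi'(z)>0,\quad\kappa\,v\cdot(\Phi(a)-\Phi(0))<2\Bigr\}.$$

Let $S$ consist of all examples except the $Q_+$ positive ones furthest to the right, and put $V_S=\sum_{i\in S}y_i(\Phi(z_i)-\Phi(a))$. The omitted examples number $O(\sqrt l)$ in probability, and their largest distance from $a$ tends to zero in probability. Hence $(V_S-V)/\sqrt l\to0$ in probability, and the event $(Q,V_S)/\sqrt l\in O$ has probability with a positive lower limit.

On this event $\sum_{i\in S}y_i=0$. Put $\alpha=C_l\mathbf 1_S$, so that $w=C_lV_S$. The function $w\cdot\Phi$ is strictly increasing on $[0,a]$ and rises by less than $2$. Choose any $z^*$ strictly between the last positive example in $S$ and the first omitted one, and set $b=1-w\cdot\Phi(z^*)$. Then $y_if(z_i)<1$ on $S$ and $y_if(z_i)>1$ off $S$. The optimality conditions therefore hold for an interval of values of $b$. $\square$

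## 5 Discussion

Either of two mechanisms makes a non-unique threshold rare: Gaussian noise in many features, of mean squared length above $1/C$, or a large sample from overlapping classes with $C$ above $l^{-1/2}$. Below these levels, continuously distributed data can give non-unique solutions with probability bounded away from zero. In the first setting that probability can tend to one. The expectation expressed in [1] is thus correct under explicit conditions on the penalty, and fails without them. The bounds that hold for a whole range of $C$ remain valid when $C$ is chosen from the data within that range.

Some questions remain. Theorems 2 and 3 use rotation invariance, and do not cover non-Gaussian noise. Their exponent is exact, but we have not tried to optimize the factor $40d^2$. In Theorem 4 the critical power of $l$ is exact, but we do not claim that the rate (16) is.

## Footnotes

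¹ By conditioning, the centres and labels may be random, provided that they are independent of the $g_i$. For the linear SVM, this covers any class distributions obtained by convolution with a Gaussian whose $d$th largest covariance eigenvalue is at least $\sigma^2$.

² This is a form of the known correspondence between the $C$ and $\nu$ parametrizations of the SVM [15].

³ Auxiliary symbols from the proof of the Lemma are reused in this section with new meanings.
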